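# Quantile-based Sparse Kaczmarz Needs Restricted Singular Value Conditions of Quadratic Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Wang and Zhang proved that two quantile-based sparse Kaczmarz methods, one using single rows and one using averaged blocks, converge on corrupted linear systems. Their hypothesis involves submatrices with any number of columns, so it requires more equations than unknowns even for an $s$-sparse solution. We determine how far this number of columns can be reduced, for the inexact step and without dense noise. Suppose that the nonzero entries occupy $L$ dyadic scales and the shrinkage threshold exceeds a constant multiple of the largest entry. Then a condition of order $sL$ suffices, and this order is sharp. In the worst case it is $s^2$. The lower bound is an underdetermined matrix of polynomial size with nearly Gaussian restricted constants of order $csL$. On it, both methods converge to a wrong vector, the randomized one with high probability, although no equation is corrupted. For normalized Gaussian matrices with $n\ge s^3$ columns and a small constant fraction of time-varying corruptions, we also show that the sample complexity of uniform recovery by the averaged method is of order $s^2\log n$.

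## 1 Introduction

Consider the recovery of an $s$-sparse vector $\hat x\in\mathbb R^n$ from
$$b=A\hat x+b^c,\qquad \|b^c\|_0\le\beta m,$$
where $A\in\mathbb R^{m\times n}$ and the entries of $b^c$ have arbitrary size. Zhang, Wang and Zhang [1] introduced two methods for this problem, Quantile-RaSK and its averaged block version Quantile-RaSKA. Both take sparse Kaczmarz steps using only the $qm$ equations with the smallest residuals.

The convergence theorems of [1] require every submatrix with $(q-\beta)m$ rows to be well conditioned on every set of columns. This forces $(q-\beta)m\ge n$, whatever the sparsity. In compressed sensing, one usually needs such conditions only for sets of $O(s)$ columns. This raises the question of how many columns the hypothesis of [1] has to involve.

We show that the answer is of order $s^2$. More precisely, it is of order $sL$ for signals whose entries occupy $L$ dyadic scales. The obstruction is present even on exact data. We construct a consistent system which the ordinary sparse Kaczmarz method solves, but on which both quantile methods miss half of the support forever.

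The cause is the combination of the two ingredients of [1]. Discarding large residuals can bias each step slightly, and the dual variable of a sparse Kaczmarz method stores the sum of all steps. Each scale of the signal can add the same bias to this sum, however small that scale is.

### 1.1 Notations

The rows $a_i^T$ of $A$ have unit norm. We assume that $0\le\beta<q<1-\beta$, that $q$ is rational, and that $qm$ and $\beta m$ are integers. The norm $\|\cdot\|$ is Euclidean, $x_J$ is the restriction of $x$ to $J$, and $|x|_{\min}$ is the smallest modulus of a nonzero entry. Soft shrinkage at level $\lambda>0$ is denoted by $\mathcal S_\lambda$. We write $\mathbb E_t$ for expectation given the first $t$ steps, and $\mathbb E[X;\mathcal E]=\mathbb E[X1_{\mathcal E}]$.

A set of nonzero numbers has *at most $L$ scales* if their moduli can be covered by $L$ intervals $[\mu,2\mu]$. Let $\Sigma(s,L)$ be the set of nonzero $s$-sparse vectors whose nonzero entries have at most $L$ scales. One can always take
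$$L\le\min\{s,\ 1+\log_2(\|\hat x\|_\infty/|\hat x|_{\min})\}.$$

For a standard normal variable $Z$, put $F(y)=\mathbb P(|Z|\le y)$ and $\kappa(y)=\mathbb E[Z^2;|Z|\le y]$. Positive constants $c,C$ may change from line to line.

### 1.2 Related work

#### 1.2.1 Randomized sparse Kaczmarz

On a consistent system, the randomized sparse Kaczmarz method (RaSK) converges linearly in expectation to the solution minimizing $\lambda\|x\|_1+\frac12\|x\|^2$ [2]. Lai and Yin [3] proved that this minimizer is $\hat x$ if $\lambda\ge10\|\hat x\|_\infty$ and a multiple of $A$ has restricted isometry constant at most $0.44$ at order $2s$. Thus order $2s$ is enough without quantiles. Iterations of this type stagnate until a dual coordinate reaches the threshold [4], and our lower bounds use this known behavior.

#### 1.2.2 Quantile randomized Kaczmarz

The quantile rule is due to Haddock, Needell, Rebrova and Swartworth [5]. Steinerberger [6] gave a deterministic convergence condition, and Cheng et al. [7] introduced averaged blocks. Our one-step estimates follow [1, 6, 7]. Coria, Haddock and Pacheco [8] showed that quantile Kaczmarz also converges when the corruptions vary with time. Recent refinements treat subsampling, streaming and noise [9–11]. The papers [5–11] concern methods without shrinkage.

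The closest work after [1] is [12], which adds momentum and proves convergence up to a horizon depending on the size of the contamination. We know of no earlier lower bound on the order of the matrix condition for quantile sparse Kaczmarz methods.

#### 1.2.3 Sparse recovery with corruptions

Convex programs recover sparse vectors from $O(s\log(n/s))$ Gaussian measurements with a constant fraction of corruptions [13, 14]. The quadratic order found here is therefore a property of the methods.

### 1.3 Contribution and organization

The main results are as follows.

- For $\lambda\ge\|\hat x\|_\infty$, a condition of order $CsL$ gives linear convergence of Quantile-RaSKA with a suitable stepsize, and of Quantile-RaSK with high probability (Theorem 1).
- A condition of order $csL$ does not suffice for either method, even on exact data. For large $L$, one example works for all $\lambda\ge C\|\hat x\|_\infty$ and all stepsizes up to $2n$ (Theorem 2).
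- For normalized Gaussian matrices and time-varying corruptions, uniform recovery by Quantile-RaSKA needs $m\gtrsim\beta sL\log(en/m)$ in the range $s\le m\le n/2$. For small $\beta$, $m\gtrsim sL\log n$ suffices (Theorem 3).

Section 2 defines the methods and constants. Sections 3, 4 and 5 present the three theorems, and Section 6 concludes. Proofs are in the Appendix.

## 2 Preliminaries

### 2.1 The two methods

Start from $z_0=0$ and put $x_t=\mathcal S_\lambda(z_t)$. Let $r=Ax_t-b$, and let $T$ index its $qm$ entries of smallest modulus, with ties broken by any fixed rule. The updates of [1], with inexact step and constant stepsize $w$, are
$$\text{Quantile-RaSK:}\quad z_{t+1}=z_t-r_ia_i,\quad i\text{ uniform in }T,$$
$$\text{Quantile-RaSKA:}\quad z_{t+1}=z_t-\frac w{qm}\sum_{i\in T}r_ia_i .$$
Corruptions are *time-varying* if step $t$ uses its own vector $b^c_t$ with $\|b^c_t\|_0\le\beta m$, as in [8]. Fixed corruptions are a special case.

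### 2.2 Bregman distance

For $x=\mathcal S_\lambda(z)$, the Bregman distance from $x$ to $u$ associated with $\lambda\|\cdot\|_1+\frac12\|\cdot\|^2$ is
$$D(z,u)=\tfrac12\|x-u\|^2+\sum_j\big(\lambda|u_j|-(z_j-x_j)u_j\big).\tag{1}$$
Every term is nonnegative.

**Lemma 1.** *Let $x=\mathcal S_\lambda(z)$ and $x'=\mathcal S_\lambda(z')$.*

*(a) There is a set $J$ with $\|u_J\|\le\|x-u\|$ such that*
$$D(z,u)\le\tfrac12\|x-u\|^2+2\lambda\|u_J\|_1\le\Big(\frac12+\frac{2\lambda}{|u|_{\min}}\Big)\|x-u\|^2 .$$

*(b) If $J$ contains the supports of $x$ and $x'$, then*
$$D(z',u)\le D(z,u)+\langle z'-z,x-u\rangle+\tfrac12\|(z'-z)_J\|^2 .$$

### 2.3 Restricted singular value constants

With $f$ ranging over $k$-sparse unit vectors, define
$$\overline\sigma_k=\max_f\|Af\|,\qquad \underline\sigma_k=\min_f\ \min_{|I|=(q-\beta)m}\|(Af)_I\|,$$
$$\gamma_k=\frac{\underline\sigma_k^2}{\overline\sigma_k^2}-2\chi-\chi^2,\qquad \chi=\sqrt{\frac\beta{1-q-\beta}} .$$
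The constant $\tilde\sigma_{q-\beta,\min}$ of [1] is $\underline\sigma_n$, and the hypothesis of [1, Theorem 2] implies $\gamma_n>0$. By a *condition of order $k$* we mean a positive constant lower bound on $\gamma_k$.

## 3 Convergence under a condition of order $sL$

To use restricted constants, we must show that the iterates stay sparse. We do so by bounding the distance traveled by the dual variable. The next lemma is a finite-length estimate of Łojasiewicz type (compare [15]), adapted to the scales of the signal.

**Lemma 2.** *Let $\hat x$ be $s$-sparse with $\|\hat x\|_\infty\le\lambda$, and let $\varepsilon\ge0$. Suppose that its entries of modulus greater than $\varepsilon/\sqrt s$ have at most $L\ge1$ scales. Let $z_0=0$, $e_t=x_t-\hat x$ and $a>0$. Suppose that for all $t$ before a stopping time $t^*$,*
$$\|e_t\|\ge\varepsilon,\qquad \mathbb E_tD(z_{t+1},\hat x)\le D(z_t,\hat x)-a\|e_t\|^2 .$$
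*Then $\mathbb E\sum_{t<t^*}a\|e_t\|\le35\lambda\sqrt{sL}$.*

**Theorem 1 (upper bound).** *Let $\hat x\in\Sigma(s,L)$ and $\lambda\ge\|\hat x\|_\infty$, and allow time-varying corruptions. Suppose that*
$$\gamma:=\gamma_k>0,\qquad k\ge150^2\,sL/\gamma^2 .$$
*Put $\alpha=|\hat x|_{\min}/(|\hat x|_{\min}+4\lambda)$.*

*(a) If $0<\omega:=w\overline\sigma_k^2/(qm)\le\gamma/2$, then all iterates of Quantile-RaSKA are $k/2$-sparse and*
$$D(z_{t+1},\hat x)\le(1-\omega\gamma\alpha)D(z_t,\hat x).$$

*(b) For Quantile-RaSK put $\omega=\overline\sigma_k^2/(qm)$. The event $\mathcal E$ that all iterates are $k/2$-sparse has probability at least $1-150\gamma^{-1}\sqrt{sL/k}$, and*
$$\mathbb E[D(z_t,\hat x);\mathcal E]\le(1-\omega\gamma\alpha)^tD(0,\hat x).$$

*(c) Suppose the hypotheses of (a) hold, except that the $s$-sparse vector $\hat x\neq0$ may have any number of scales. Then some iterate satisfies $\|x_t-\hat x\|<2^{-L}\sqrt s\,\|\hat x\|_\infty$.*

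**Remark 1.** Part (c) spends $O(s)$ columns on each additional bit of accuracy. The next section shows that this cost cannot be avoided.

## 4 Failure under a condition of order $csL$

### 4.1 The lower bound for uncorrupted linear systems

**Theorem 2 (lower bound).** *Fix $q,\varepsilon\in(0,1)$. There are $c,C>0$, depending only on $q$ and $\varepsilon$, with the following property. For all integers $C\le L\le s$ there exist an integer $k\ge\max\{csL,2s\}$, a matrix $A$ with unit rows and $m<n\le s^C$, and vectors $\hat x\in\Sigma(s,L)$ and $u\neq\hat x$, such that $\|\hat x\|_\infty/|\hat x|_{\min}\le C^L$ and the following hold.*

*(a) For every $k$-sparse unit vector $f$ and every admissible $\beta$,*
$$\Big|\frac nm\|Af\|^2-1\Big|\le\varepsilon,\qquad \frac nm\,\underline\sigma_k^2\ge\kappa\big(F^{-1}(q-\beta)\big)-\varepsilon .$$

*(b) Let $b=A\hat x$, $\lambda\ge C\|\hat x\|_\infty$ and $0<w\le2n$. Then Quantile-RaSKA converges to $u$. All its iterates vanish on a fixed half of the support of $\hat x$, and*
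$$\inf_t\|x_t-\hat x\|\ge C^{-L}\sqrt s\,\|\hat x\|_\infty .$$

*(c) For the same $b$ and each such $\lambda$, the conclusions of (b) hold for Quantile-RaSK with probability at least $1-\varepsilon$.*

**Remark 2.** The values $1$ and $\kappa(F^{-1}(q-\beta))$ in (a) are those of an infinitely tall Gaussian matrix. For small $\varepsilon$ and $\beta$, they bound $\gamma_k$ below by a constant depending only on $q$. So the order $sL$ in Theorem 1 is sharp, whether $L$ counts scales or is the logarithm of the dynamic range. The accuracy in Theorem 1(c) is sharp up to the constant in the exponent. The range $w\le2n$ includes all stepsizes in Theorem 1 and the value $1.7n$ used in the experiments of [1].

**Remark 3.** Take $\varepsilon\le0.44$ and $C\ge10$. By (a) and [2, 3], RaSK with the same $\lambda$ recovers $\hat x$ from this system. The failure is caused by the quantile rule.

### 4.2 The construction

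The construction uses small constants $p,\rho,\tau$, chosen in this order. Put $\ell=\lfloor L/2\rfloor$ and $B=\lfloor s/(2\ell)\rfloor$. Take disjoint blocks of coordinates:

- $J_1,\dots,J_\ell$, each of size $B$;
- a *target* block $J_{\ell+1}$ of size $\ell B$;
- a *decoy* block $J_*$ of size $K$, specified in (4) below.

Their union, of size $d=2\ell B+K$, is the *core*. Let $v_1,\dots,v_{\ell+1},v_*$ be the indicator vectors of the blocks, normalized to unit length. Define
$$\hat x=\sum_{j=1}^{\ell+1}\mu_jv_j,\qquad\mu_j=\rho^{j-1}\mu_1,\qquad u=\hat x+\mu_{\ell+1}(v_*-v_{\ell+1}).\tag{2}$$

Let $y_0=F^{-1}(q)$, $\kappa_0=\kappa(y_0)$ and $\pi_+=20/23$. Let $\xi$ be uniform on $[y_0/4,y_0/2]$ with probability $\pi_+$, and uniform on $[-3y_0,-2y_0]$ otherwise. Then $\mathbb E\xi=0$, but discarding the values of modulus above $y_0$ leaves the positive part $\xi_+$.

Take independent copies $\xi_j$ of $\xi$, a variable $\zeta$ uniform on $[1,2]$, a vector $G\sim N(0,I_d)$, and a vector $U$ uniform on the unit sphere of $\mathbb R^{n-d}$, all independent. With $M=I+v_*(v_{\ell+1}-v_*)^T$, set
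$$H=\begin{cases}MG&\text{with probability }1-p,\\ \sum_{j\le\ell}\xi_jv_j+\zeta v_*&\text{with probability }p,\end{cases}\qquad \mathsf a=\Big(H,\sqrt{(n-\|H\|^2)_+}\;U\Big).\tag{3}$$
We call these the *Gaussian* and *skewed* cases. The rows of $A$ are $\mathsf a_i/\sqrt n$ for independent copies $\mathsf a_i$ of $\mathsf a$. Since $M^T(v_*-v_{\ell+1})=0$, only the skewed rows distinguish $u$ from $\hat x$.

Define $y_1$ by $(1-p)F(y_1)+p\pi_+=q$, and put
$$\nu_0=(1-p)\kappa(y_1),\quad\nu_1=\nu_0+p\,\mathbb E\xi_+^2,\quad\nu_2=\nu_0+p\pi_+\mathbb E\xi^2,$$
$$\nu_*=p\,\mathbb E\xi_+\,\mathbb E\zeta,\qquad\nu=\nu_1+\frac{\nu_2\rho}{1-\rho}.$$
Finally set
$$K=\big\lceil B(\nu_*\ell/\nu+\tau\sqrt\ell)^2\big\rceil,\qquad k=\lfloor pK\rfloor,\qquad\delta=d^{-12}.\tag{4}$$
Choose $m\in[d^{30},2d^{30}]$ with $qm$ an integer, and let $n=m^2$.

The methods will activate $J_1,\dots,J_\ell$ in turn. Each activation moves the dual variable by about $\lambda\sqrt B$, and the skewed rows add a fixed fraction of this amount in the direction $v_*$. After $\ell$ activations, about $\ell^2B$ decoy coordinates lie just below the threshold. They become active before the target block does, and the iterates then converge to $u$.

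### 4.3 The direction of a step

For $x$ supported on the core, put $e=x-\hat x$. Let $Q$ be the $qm$-th smallest of the numbers $|\langle\mathsf a_i,e\rangle|$, and let $T$ be the accepted set. Define
$$g=\frac1m\sum_{i\in T}\langle\mathsf a_i,e\rangle\mathsf a_i,\qquad\bar g=\mathbb E\big[\langle\mathsf a,e\rangle\mathsf a;\ |\langle\mathsf a,e\rangle|\le Q\big],$$
where $e$ and $Q$ are held fixed in the expectation.

**Lemma 3.** *For large $\ell$, some realization of the rows has the following properties.*

*(a) $\|\mathsf a_i\|=\sqrt n$, $\|H_i\|^2\le\delta n$ and $\|\mathsf a_i\|_\infty\le\log n$ for all $i$.*

*(b) For every $d$-sparse unit vector $f$, the empirical distribution function and second moment of $|\langle\mathsf a_i,f\rangle|$ are within $\delta$ of those of $|\langle\mathsf a,f\rangle|$.*

*(c) $\|g-\bar g\|_\infty\le\delta Q/\sqrt d$ for every $x$ supported on the core.*

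Fix this realization. Let $u_j=\sum_{i<j}\mu_iv_i$ for $j\le\ell$, let $u_{\ell+1}=u$, and let $S_j$ be the support of $u_j$.

**Lemma 4.** *Let $p,\rho$ be small and $\ell$ large. Let $x$ be supported on $S_j$ and put $h=x-u_j$. The following hold with $C$ depending only on $q$.*

*(a) If $j\le\ell$, then $Q\le C(\|h\|+\mu_j)$ and $\|\bar g-\kappa_0h+\mu_j\phi_j\|\le C(p\|h\|+\delta\mu_j)$, where*
$$\phi_j=\nu_1v_j+\nu_*v_*+\nu_2\sum_{j<i\le\ell}\rho^{i-j}v_i+\nu_0\rho^{\ell+1-j}(v_{\ell+1}+v_*).$$

*(b) If $j=\ell+1$, then $Q\le C\|h\|$ and $\|\bar g_{S_j}-\kappa_0h\|\le Cp\|h\|$.*

*(c) The vector $\bar g$ vanishes off the core and is constant on each block where $x$ vanishes.*

## 5 Gaussian case

Theorem 2 uses a designed matrix and bounds the order $k$, not the number of rows. If the corruptions vary with time, they can supply the bias themselves. This gives a bound on the number of Gaussian measurements.

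**Theorem 3 (time-varying corruptions).** *Let the rows of $A$ be independent and uniform on the unit sphere. Let $1\le L\le s\le m\le n/2$ and $\beta>0$. There are $\beta_0,c,C>0$, depending only on $q$, such that the following hold with probability at least $1-Ce^{-cm}$.*

*(a) Suppose $\beta\le\beta_0$ and $m\ge CsL\log n$. Then Quantile-RaSKA with $0<w\le cn$ converges linearly to every $\hat x\in\Sigma(s,L)$ with $\|\hat x\|_\infty\le\lambda$, under all time-varying corruptions.*

*(b) Suppose $m\le c\beta sL\log(en/m)$. Then for all $\lambda,w>0$ there are $\hat x\in\Sigma(s,L)$ with $\|\hat x\|_\infty\le\lambda$ and time-varying corruptions, all supported on the first $\beta m$ rows, for which Quantile-RaSKA does not converge to $\hat x$.*

**Remark 4.** For fixed small $\beta$, large $s$ and $n\ge s^3$, the two bounds match at $m\asymp sL\log n$. For all $s$-sparse signals this is $s^2\log n$. The signal in (b) depends on $A$, $\lambda$ and $w$, and we do not bound its dynamic range.

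## 6 Conclusion

The singular value hypothesis of [1] can be restricted to sets of order $sL$ columns, and no smaller order works for either method. For general sparse signals, the quantile rule thus raises the required order from $s$ to $s^2$, even on exact data. The results do not cover the exact step or dense noise, and they give no lower bound for Gaussian matrices with fixed corruptions.

## Appendix

### Proof of Lemma 1

Let $J=\{j:x_ju_j\le0\}$. The $j$-th summand in (1) vanishes for $j\notin J$ and is at most $2\lambda|u_j|$ for $j\in J$. On $J$ we have $|u_j|\le|x_j-u_j|$. Together with $\|u_J\|_1\le\|u_J\|^2/|u|_{\min}$, this gives (a).

For (b), write $D(z,u)=\frac12\|\mathcal S_\lambda(z)\|^2-\langle z,u\rangle+\lambda\|u\|_1+\frac12\|u\|^2$. The first term is separable and has the 1-Lipschitz gradient $\mathcal S_\lambda$. Coordinates outside $J$ contribute nothing to it at $z$ or $z'$. ∎

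### Proof of Lemma 2

We have $D(0,\hat x)\le\frac32\lambda^2s$. Summing the assumed inequality shows that the times with $\|e_t\|>\lambda\sqrt s$ contribute at most $\frac32\lambda\sqrt s$.

Partition the entries of modulus greater than $\varepsilon/\sqrt s$ into at most $L$ groups, the $l$-th having $n_l$ entries with moduli in $[\mu_l,2\mu_l]$. By Lemma 1(a), $\|e_t\|\le\varrho$ implies
$$D(z_t,\hat x)\le\Phi(\varrho):=\frac{\varrho^2}2+2\lambda\Big(\sqrt s\,\varepsilon+\sum_l\min\{2n_l\mu_l,\ \varrho^2/\mu_l\}\Big).$$
Apply optional stopping from the first time with $\|e_t\|\le\varrho$. The times with $\varrho/2<\|e_t\|\le\varrho$ then contribute at most $2\Phi(\varrho)/\varrho$.

We sum over the values $\varrho=2^{-i}\lambda\sqrt s\ge\varepsilon$ with $i\ge0$. Splitting at $\varrho=\sqrt{2n_l}\,\mu_l$ gives two geometric series, so
$$\sum_\varrho\min\{2n_l\mu_l/\varrho,\ \varrho/\mu_l\}\le4\sqrt{2n_l}.$$
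Since $\sum_l\sqrt{n_l}\le\sqrt{sL}$, the total is at most $(\frac32+2+8+16\sqrt2)\lambda\sqrt{sL}\le35\lambda\sqrt{sL}$. ∎

### Proof of Theorem 1

Write $D_t=D(z_t,\hat x)$ and $\|z\|_{(k)}=\max_{|J|\le k}\|z_J\|$. Let $t^*$ be the first time with $\|x_t\|_0>k/2$. If $t^*$ is finite, then
$$\|z_{t^*}\|_{(k)}>\lambda\sqrt{k/2}.\tag{5}$$

For $t<t^*$, the error $e=x_t-\hat x$ is $k$-sparse. Split $T$ into its uncorrupted part $T_1$ and its corrupted part $T_2$. At least $(1-q-\beta)m$ uncorrupted rows are rejected. Hence each accepted residual has square at most $\overline\sigma_k^2\|e\|^2/((1-q-\beta)m)$, and
$$\|r_{T_2}\|\le\chi\overline\sigma_k\|e\|,\qquad\underline\sigma_k\|e\|\le\|r_{T_1}\|\le\overline\sigma_k\|e\|.$$
Since $\gamma>0$ implies $\chi<1$, we obtain
$$\langle r_T,(Ae)_T\rangle\ge\|r_{T_1}\|^2-\chi\overline\sigma_k^2\|e\|^2,\qquad\|r_T\|^2\le\|r_{T_1}\|^2+\chi^2\overline\sigma_k^2\|e\|^2\le2\overline\sigma_k^2\|e\|^2.\tag{6}$$
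For both methods it follows that
$$\|\mathbb E_tz_{t+1}-z_t\|_{(k)}\le\sqrt2\,\omega\|e_t\|.\tag{7}$$

(a) If $t+1<t^*$, the supports of $x_t$ and $x_{t+1}$ have at most $k$ elements together. Lemma 1(b), (6) and (7) give
$$D_{t+1}\le D_t-\omega\gamma\|e_t\|^2+\omega^2\|e_t\|^2\le D_t-\tfrac12\omega\gamma\|e_t\|^2.$$
Suppose $t^*<\infty$. Apply Lemma 2 with $\varepsilon=0$ and stopping time $t^*-1$, and use $\|e_{t^*-1}\|^2\le2D_0\le3\lambda^2s$ for the last step. By (7), $\|z_{t^*}\|_{(k)}\le101\lambda\sqrt{sL}/\gamma$. This contradicts (5). So $t^*=\infty$, and the rate follows from $D_t\le\|e_t\|^2/(2\alpha)$, which is Lemma 1(a).

(b) For $t<t^*$, Lemma 1(b) with all coordinates and (6) give
$$\mathbb E_tD_{t+1}\le D_t-\frac1{qm}\Big(\langle r_T,(Ae_t)_T\rangle-\tfrac12\|r_T\|^2\Big)\le D_t-\tfrac12\omega\gamma\|e_t\|^2.$$
Hence $\mathbb E[D_t;t<t^*]\le(1-\omega\gamma\alpha)^tD_0$.

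Split $z_{\min(t,t^*)}$ into its predictable part and a martingale. By (7) and Lemma 2, the first has expected $\|\cdot\|_{(k)}$-norm at most $70\sqrt2\,\lambda\sqrt{sL}/\gamma$. By (6), the second has expected squared Euclidean norm at most
$$2\,\mathbb E\sum_{t<t^*}\omega\|e_t\|^2\le4D_0/\gamma\le6\lambda^2s/\gamma .$$
Thus $\mathbb E\|z_{\min(t,t^*)}\|_{(k)}\le102\lambda\sqrt{sL}/\gamma$ for all $t$. Markov's inequality and (5) give the stated bound on $\mathbb P(t^*<\infty)$.

(c) If the claim failed, Lemma 2 would apply with $\varepsilon=2^{-L}\sqrt s\|\hat x\|_\infty$. The proof of (a) would then give $x_t\to\hat x$, a contradiction. ∎

### Proof of Lemma 3

We use the following uniform law [16, Sections 2.6 and 2.14]. For a class of functions bounded by $b_0$ and of pseudo-dimension $V$, with probability at least $1-e^{-x}$ all empirical means of $m$ independent samples are within $Cb_0\sqrt{(V+x)/m}$ of their expectations. If the subgraphs are defined by a bounded number of polynomial inequalities of bounded degree in $d$ parameters, then $V=O(d)$ [17].

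The entries of $\mathsf a$ are uniformly subgaussian, so $\mathbb P(\|\mathsf a\|_\infty>\log n)\le2ne^{-c\log^2n}$. Since $d\log^2n\le\delta n$, (a) holds with probability tending to one.

For $d$-sparse $f$ and a coordinate $l$, consider the functions
$$1_{|\langle\mathsf a,f\rangle|\le1},\qquad\mathsf a(l)\langle\mathsf a,f\rangle1_{|\langle\mathsf a,f\rangle|\le1},\qquad\langle\mathsf a,f\rangle^2/\|f\|^2.$$
Restricting them to $\|\mathsf a\|_\infty\le\log n$ changes their means by $o(1/m)$ and bounds them by $d\log^2n$. Apply the uniform law with a union bound over supports and $l$. With probability tending to one, all deviations are at most $\delta'=Cd^{3/2}(\log n)^{5/2}/\sqrt m$. For large $d$ we have $3\delta'\log n\le\delta/\sqrt d$, and (b) follows.

For (c), both vectors vanish if $Q=0$. Otherwise take $f=e/Q$. The law of $|\langle\mathsf a,e\rangle|$ has no positive atom, so at most $2\delta'm$ rows have residual of modulus exactly $Q$. Hence $\|g-\bar g\|_\infty\le\delta'Q+2\delta'Q\log n$. ∎

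### Proof of Lemma 4

Write $\mathbb P'$ and $\mathbb E'$ for the skewed case. We have $\mathbb E'HH^T\preceq CI$, and therefore $\|\mathbb E'[HY]\|\le C(\mathbb E'Y^2)^{1/2}$ for every scalar $Y$.

Suppose $M^Te\ne0$. Then $\mathbb P(\langle H,e\rangle=0)\le p$, so $Q>0$ by Lemma 3(b). Put $y=Q/\|M^Te\|$ and $\mathcal A=\{|\langle H,e\rangle|\le Q\}$. Lemma 3(b) and rotation invariance of $G$ give
$$(1-p)F(y)+p\,\mathbb P'(\mathcal A)=q+O(\delta),\tag{8}$$
$$\bar g=(1-p)\kappa(y)MM^Te+p\,\mathbb E'[H\langle H,e\rangle;\mathcal A].\tag{9}$$
There is no component off the core, by the symmetry of $U$. Equation (8) gives $y=y_0+O(p)$. By (9), $\bar g$ is a linear combination of $e$ and the block indicators, which proves (c).

(a) Here $M^Te=e=h-\bar x$, where $\bar x=\sum_{i\ge j}\mu_iv_i$ is orthogonal to $h$. The bound on $Q$ follows from $y=O(1)$.

Take $\rho\le1/31$. In the skewed case, $|\langle H,\bar x\rangle|$ is at most $0.6y_0\mu_j$ if $\xi_j>0$, and at least $1.9y_0\mu_j$ otherwise. If $\|h\|\le\mu_j$, then $0.9y_0\mu_j\le Q\le1.6y_0\mu_j$. So the events $\mathcal A$ and $\{\xi_j>0\}$ can differ only when $|\langle H,h\rangle|\ge0.3y_0\mu_j$. By Chebyshev's inequality, for every $h$ they differ with probability at most $C\epsilon^2$, where $\epsilon=\min\{1,\|h\|/\mu_j\}$.

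Now (8) gives $y=y_1+O(p\epsilon^2+\delta)$. Since $\epsilon^2\|e\|\le3\|h\|$, the first term of (9) equals
$$\nu_0(h-\bar x-\mu_{\ell+1}v_*)+O(p\|h\|+\delta\mu_j).$$
The variable $\langle H,e\rangle1_{\mathcal A}+\langle H,\bar x\rangle1_{\xi_j>0}$ has $L^2(\mathbb P')$-norm $O(\|h\|)$. So, up to $O(p\|h\|)$, the second term of (9) equals
$$-p\,\mathbb E'[H\langle H,\bar x\rangle;\xi_j>0]=-p\,\mathbb E\xi_+^2\,\mu_jv_j-p\pi_+\mathbb E\xi^2\sum_{j<i\le\ell}\mu_iv_i-\nu_*\mu_jv_* .$$
Adding the two terms and using $\nu_0=\kappa_0+O(p)$ proves (a).

(b) Here $M^Te=M^Th$ and $h\perp v_{\ell+1}$. Thus $\|M^Te\|=\|h\|$ and $MM^Te=h+\langle h,v_*\rangle v_{\ell+1}$. If $h\ne0$, the claim follows from $y=y_0+O(p)$, because the second term of (9) is $O(pQ)$. If $h=0$, more than $qm$ residuals vanish, so $Q=0$ and $\bar g=0$. ∎

### Proof of Theorem 2

For large $\ell$, (2) and (4) give $\hat x\in\Sigma(s,L)$ and the stated bounds on $k$, $n$ and the dynamic range. The target block is half of the support of $\hat x$. Its norm $\mu_{\ell+1}=\rho^\ell\sqrt B\|\hat x\|_\infty$ gives the error bound in (b), provided the iterates vanish there.

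In the rest of the proof, $c$, $C$ and $O(\cdot)$ depend only on $q$.

**Part (a).** Extend $G$ to a standard Gaussian vector $\tilde G\in\mathbb R^n$ whose part off the core has direction $U$. A $k$-sparse unit vector $f$ has $\langle f,v_*\rangle^2\le k/K\le p$. The Gaussian case, the skewed case and the coordinates off the core therefore contribute $O(p)$, $O(p)$ and $O(1/n)$ to $\mathbb E\langle\mathsf a-\tilde G,f\rangle^2$.

By Lemma 3(b), the empirical second moment of $|\langle\mathsf a_i,f\rangle|$ is $1+O(\sqrt p)$, and the empirical distribution function $\hat F$ is within $O(p^{1/3})$ of $F$. For $|I|=(q-\beta)m$,
$$\frac1m\sum_{i\in I}\langle\mathsf a_i,f\rangle^2\ge\int_0^\infty\big(q-\beta-\hat F(\sqrt y)\big)_+dy\ge\kappa\big(F^{-1}(q-\beta)\big)-O(p^{1/3}).\tag{10}$$
This proves (a) for small $p$.

**Parts (b) and (c).** Both methods commute with a common rescaling of $\hat x$ and $\lambda$, so we take $\lambda=B^{-1/2}$. Then $\mu_1=\|\hat x\|_\infty/\lambda$. We choose $p$, $\rho$, $\tau$, the upper bound on $\mu_1$, and $1/\ell$ sufficiently small, in this order.

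A vector that is constant on a block reaches the threshold when its component along $v_j$ ($j\le\ell$), $v_{\ell+1}$ or $v_*$ has modulus $1$, $\sqrt\ell$ or
$$\Theta:=\sqrt{K/B}=\nu_*\ell/\nu+\tau\sqrt\ell+O(1),$$
respectively. Put $\omega=w/(qn)$, with $w=1$ for Quantile-RaSK. Both methods satisfy $\mathbb E_tz_{t+1}=z_t-\omega g_t$.

Let $t_0=0$, and let $t_j$ be the first time $t\ge t_{j-1}$ at which $x_t$ is not supported on $S_j$. *Stage $j$* consists of the times $t_{j-1}\le t<t_j$, and in it we put $h_t=x_t-u_j$. For $t\le t_{\ell+1}$ define
$$N_t=z_t+\omega\sum_{t'<t}\bar g_{t'},\qquad W_t=\omega\sum_{t'<\min(t,t_\ell)}\|h_{t'}\| .$$
Let $t^*$ be the first time $t\le t_{\ell+1}$ with $W_t>\tau^2$ or $\|N_t\|_\infty>2\sqrt\delta$, and $t^*=\infty$ if there is none. Lemma 4(c) gives the following fact.

> **(F)** If $t<t^*$ and $t\le t_{\ell+1}$, then $x_t$ vanishes off the core. On any block where all earlier iterates vanish, the entries of $z_t$ differ by at most $4\sqrt\delta=4d^{-6}$.

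**Step 1: the dual variable in the first $\ell$ stages.** Fix $t<t^*$ with $t\le t_\ell$. Let $\theta_j$ be $\omega\mu_j$ times the number of steps of stage $j$ before $t$. By Lemma 4(a),
$$z_t=\sum_j\theta_j\phi_j+R_t+N_t,\tag{11}$$
where the increments of $R$ up to time $t$ have total norm at most $C(\tau^2+\delta\sum_j\theta_j)$.

Throughout stage $j$ we have $\langle z,v_j\rangle\le1$, and $\langle\phi_i,v_j\rangle\ge0$ for all $i$. So (11), applied at the last time of stage $j$ before $t$, gives $\nu_1\theta_j\le C+C\delta\ell\max_i\theta_i$. Hence $\theta_j\le C$ for all $j$, and the increments of $R$ have total norm at most $C\tau^2$. In particular, stage $j$ has at most $C/(\omega\mu_j)$ steps before $t^*$.

We claim that, for $j\le\ell$ with $t_j<t^*$,
$$\operatorname{supp}x_{t_j}\subseteq J_1\cup\dots\cup J_j,\qquad z_{t_j}\ge\lambda-4\sqrt\delta\ \text{ on }J_j.\tag{12}$$
Assume this for smaller indices, so that stages $1,\dots,j$ are nonempty. For $i\le j$, (11) gives
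$$\langle z_{t_i},v_i\rangle=\nu_1\theta_i+\nu_2\sum_{l<i}\rho^{i-l}\theta_l+\epsilon_i,\qquad|\epsilon_i|\le C\tau^2,\quad\sum_i|\epsilon_i|\le C\tau^2\sqrt\ell .\tag{13}$$
The last bound uses $\sum_{i\le\ell}|\langle f,v_i\rangle|\le\sqrt\ell\|f\|$ for each increment $f$ of $R$.

Since $\langle z_{t_i-1},v_i\rangle\le1$, (11) also gives $\sum_i(\langle z_{t_i},v_i\rangle-1)_+\le C$. The right sides of (13) add up to $\nu\sum_{i\le j}\theta_i+O(\tau^2\sqrt\ell)$, while $\langle z_{t_j},v_*\rangle=\nu_*\sum_{i\le j}\theta_i+O(1)$. Therefore
$$\langle z_{t_j},v_*\rangle=\frac{\nu_*}\nu\sum_{i\le j}\min\{1,\langle z_{t_i},v_i\rangle\}+O(\tau^2\sqrt\ell)\le\Theta-\tfrac12\tau\sqrt\ell .\tag{14}$$

By (11), every block component of $z_{t_j}$ is at least $-C\tau^2$, and
$$|\langle z_{t_j},v_i\rangle|\le C(\rho+\tau^2)\le\tfrac12\qquad(j<i\le\ell+1).$$
Thus, by (F), $x_{t_j}$ vanishes on the later blocks, on the decoy block and off the core. It must be nonzero on $J_j$, and (F) now gives (12).

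Equations (12) and (13) show that $t_j<t^*$ implies $\theta_j\ge c$. Equations (12) and (14) show that $t_\ell<t^*$ implies
$$0\le\Theta-\langle z_{t_\ell},v_*\rangle\le2\tau\sqrt\ell,\qquad|\langle z_{t_\ell},v_{\ell+1}\rangle|\le\tfrac12 .\tag{15}$$

**Step 2: the active blocks stay accurate.** For $j\le\ell+1$, let $D_j(z)$ be the part of $D(z,\hat x)$ coming from $J_1\cup\dots\cup J_{j-1}$. In stage $j\le\ell$, the vector $\phi_j$ vanishes on $S_j$. Lemmas 3(c) and 4(a) thus give $(g_t)_{S_j}=\kappa_0h_t+O(p\|h_t\|+\delta\mu_j)$.

For Quantile-RaSKA we have $\omega\kappa_0\le2\kappa_0/q<2$, because $\kappa_0/q=\mathbb E[Z^2\mid|Z|\le y_0]<1$. For Quantile-RaSK, Lemma 3(a) bounds the squared norm of a step on the core by $\omega\delta Q_t^2$. In both cases Lemma 1(b), applied on $S_j$, gives
$$\mathbb E_tD_j(z_{t+1})\le D_j(z_t)-c\omega\|h_t\|^2+C\omega\delta\mu_j^2 .\tag{16}$$
In both cases we also have
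$$\|(z_{t+1}-z_t)_{\rm core}\|^2\le C\omega(\|h_t\|^2+\mu_j^2).\tag{17}$$

Put $X_j=\mathbb E[D_j(z_{t_{j-1}});t_{j-1}<t^*]$, so that $X_1=0$. Summing (16) gives
$$\mathbb E\sum_{t_{j-1}\le t<\min(t_j,t^*)}\omega\|h_t\|^2\le C(X_j+\delta\mu_j).\tag{18}$$

For $j\ge2$, Lemma 1(a) gives $D_j(z_t)\le3\|h_t\|^2/\mu_{j-1}$. Apart from its last term, (16) is therefore a contraction by $1-c\omega\mu_{j-1}$. By Step 1, there is $c'>0$ such that, if $t_j<t^*$, stage $j$ has more than $\lfloor c'/(\omega\mu_j)\rfloor$ steps. Use the contraction for that many steps, discarding paths that leave the stage or reach $t^*$. Then sum (16) over the remaining steps. This gives
$$\mathbb E\big[D_j(z_{t_j})+c\omega\|h_{t_j-1}\|^2;\ t_j<t^*\big]\le e^{-c/\rho}X_j+C\delta\mu_j ,$$
which holds trivially for $j=1$.

By (1) and (12), the new block $J_j$ contributes at most $\mu_j^2+\|(x_{t_j})_{J_j}\|^2+4\sqrt{d\delta}\,\mu_j$ to $D_{j+1}(z_{t_j})$. It was inactive one step earlier, so (17) bounds the middle term. Hence
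$$X_{j+1}\le Ce^{-c/\rho}X_j+C\mu_j(\mu_j+\sqrt{d\delta}).$$
Choose $\rho$ with $Ce^{-c/\rho}\le\rho/4$. Divide by $\mu_{j+1}$, take square roots and sum. For small $\mu_1$ and large $\ell$,
$$\sum_{j\le\ell+1}\sqrt{X_j/\mu_j}\le C\rho^{-1/2}\big(\sqrt{\mu_1}+\ell(d\delta)^{1/4}\big)\le\tau^3 .\tag{19}$$
The Cauchy–Schwarz inequality, the bound on the stage lengths, (18) and (19) give $\mathbb EW_{\min(t^*,t_\ell)}\le C\tau^3$. So $t^*$ is triggered by $W_t>\tau^2$ with probability at most $C\tau$.

**Step 3: the last stage.** In this step, we work on the event $t_\ell<t^*$ and consider the times from $t_\ell$ to $\min(t^*,t_{\ell+1})$. Put $\mu=\mu_{\ell+1}$, and let $V_t$ be the part of $D(z_t,u)$ coming from $S_{\ell+1}$. By (1),
$$V_{t_\ell}=D_{\ell+1}(z_{t_\ell})+\tfrac12\mu^2+\mu(\Theta-\langle z_{t_\ell},v_*\rangle).$$
By (15) and (19), $\mathbb E[V_{t_\ell};t_\ell<t^*]\le3\tau\sqrt\ell\,\mu$. The argument for (16), now with Lemma 4(b), gives
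$$\mathbb E_tV_{t+1}\le V_t-c\omega\|h_t\|^2.\tag{20}$$

We control the target component through $v_*$ and $v_*-v_{\ell+1}$. By (1), we have $0\le\Theta-\langle z_t-x_t,v_*\rangle\le V_t/\mu$ and $|\langle x_t,v_*\rangle|\le\mu+\sqrt{2V_t}$. Hence
$$|\langle z_t,v_*\rangle-\Theta|\le2V_t/\mu+2\mu.\tag{21}$$
Next, $\mu(v_*-v_{\ell+1})=e_t-h_t$. Lemmas 3(b) and 4(b) give
$$\mu\,\mathbb E_t|\langle z_{t+1}-z_t,v_*-v_{\ell+1}\rangle|\le\frac\omega m\sum_{i\in T}Q_t\big(Q_t+|\langle\mathsf a_i,h_t\rangle|\big)\le C\omega\|h_t\|^2.$$
By (20), the total variation of $\langle z_t,v_*-v_{\ell+1}\rangle$ over this stage has expectation at most $C\tau\sqrt\ell$.

Apply Markov's inequality and the maximal inequality for nonnegative supermartingales. Outside an event of probability $C\sqrt\tau$, this variation is at most $\sqrt{\tau\ell}$ and $\sup_tV_t\le\sqrt{\tau\ell}\,\mu$. Then (15) and (21) give
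$$|\langle z_t,v_{\ell+1}\rangle|\le\tfrac12+C\sqrt{\tau\ell}\le\tfrac12\sqrt\ell .\tag{22}$$
By (F), the target block stays inactive, so the last stage cannot end before $t^*$.

We also need a bound on the length of the path. In this stage Lemma 1(a) gives $V_t\le3\Theta\|h_t\|^2/\mu$. By (20) and concavity,
$$\mathbb E_t\sqrt{V_{t+1}}\le\sqrt{V_t}-c\omega\sqrt{\mu/\Theta}\,\|h_t\|.$$
Since $\Theta\le C\ell$, the sum of $\omega\|h_t\|$ over this stage has expectation at most $C\ell$.

**Step 4: the error $N_t$.** Let $\Lambda=\omega\sum_{t<\min(t^*,t_{\ell+1})}(Q_t+Q_t^2)$. Lemma 4 and Steps 1–3 give $\mathbb E\Lambda\le C\ell$. Hence $\mathbb P(\Lambda>\delta^{-1/2})\le C\ell d^{-6}$.

The vector $N_t$ is the sum of $\omega\sum_{t'<t}(\bar g_{t'}-g_{t'})$ and a martingale. By Lemma 3(c), the entries of the first part have modulus at most $\delta\Lambda$. The martingale vanishes for Quantile-RaSKA.

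For Quantile-RaSK, each coordinate of the martingale has increments bounded by the predictable quantities $2Q_t\log n/n$. Their squares add up to at most $4\Lambda\log^2n/n$. Stop before the running sum defining $\Lambda$ exceeds $\delta^{-1/2}$. By the maximal Azuma inequality, some coordinate exceeds $\sqrt\delta$ in modulus with probability at most $2n\exp(-c\delta^{3/2}n/\log^2n)$. Since $n\ge d^{60}$, the probability that $N_t$ triggers $t^*$ is at most $\tau$ for large $\ell$.

**Conclusion.** With probability at least $1-C\sqrt\tau\ge1-\varepsilon$, we have $t^*=\infty$ and (22) holds. Then $t_\ell<\infty$ by Step 1 and $t_{\ell+1}=\infty$ by Step 3. So all iterates vanish on the target block. By (20), $\sum_t\|h_t\|^2<\infty$ almost surely on this event, and thus $x_t\to u$. This proves (c). Quantile-RaSKA is deterministic, so for it an event of positive probability is certain. This proves (b). ∎

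### Proof of Theorem 3

Obtain $A$ by normalizing the rows of a standard Gaussian matrix $\Gamma$. Each random event used below has probability at least $1-Ce^{-cm}$. First, all rows of $\Gamma$ have norm in $[\sqrt n/2,2\sqrt n]$.

(a) Suppose $m\ge Ck\log n$. The Gaussian operator norm bound and a union bound over supports give $\overline\sigma_k^2\le Cm/n$. By the uniform law in the proof of Lemma 3, the empirical distribution function of $|(\Gamma f)_i|$ is within $q/4$ of $F$ for all $k$-sparse unit $f$. For $\beta\le q/4$, the first inequality of (10) then gives $\underline\sigma_k^2\ge cm/n$. So $\gamma_k\ge c$ for small $\beta_0$. Apply Theorem 1(a) with $k$ a large multiple of $sL$.

(b) We use the Gaussian quotient property in its dual form [18, Chapter 11]: if $n\ge2m$, then with probability at least $1-e^{-cm}$,
$$\|\Gamma^T\psi\|_\infty\ge c\sqrt{\log(en/m)}\,\|\psi\|\quad\text{for all }\psi\in\mathbb R^m.$$
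Let $\sigma$ be the operator norm of the first $s$ columns of $A$. Since $s\le m$, we have
$$\|A^T\psi\|_\infty\ge c\sqrt{\log(en/m)/n}\,\|\psi\|,\qquad\sigma\le C\sqrt{m/n}.\tag{23}$$

Let $\mathcal C$ be the first $\beta m$ rows and $v=\sum_{i\in\mathcal C}a_i$. Let $\mathcal D$ consist of the vectors $a_i$ and $a_i\pm a_{i'}$ for distinct $i,i'\notin\mathcal C$. Choose disjoint blocks $J_1,\dots,J_L$ of size $B=\lfloor s/L\rfloor$ among the first $s$ coordinates. Almost surely,
$$\langle a_J,v_J\rangle\ne0,\qquad\langle a,1_{J_1}\rangle\ne0\qquad\text{for all }a\in\mathcal D\text{ and }J\ne\emptyset.\tag{24}$$
Call $x$ *regular* if $\langle a,x-\hat x\rangle\ne0$ for all $a\in\mathcal D$.

The iteration has the form $z_t=A^T\psi_t$, where $\psi_0=0$ and each step subtracts $wr_i/(qm)$ from the entries $i\in T$ of $\psi_t$. Put
$$Y_t=(\beta m)^{-1/2}\sum_{i\in\mathcal C}\psi_t(i)\le\|\psi_t\| .$$

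**Step 1: the corruptions.** At a regular iterate, the uncorrupted residuals have distinct positive moduli. Let $Q$ be the $(q-\beta)m$-th smallest. Choose the corruptions so that all residuals in $\mathcal C$ equal $-\theta Q$, with $\theta\in[\frac12,1)$. We call this a *push*.

In a push, all of $\mathcal C$ is accepted, and there is a strict gap between accepted and rejected moduli. The quantity $Y_t$ increases by $\frac w{qm}\theta Q\sqrt{\beta m}$. The first $s$ coordinates of $z_t$ move by at most $\frac w{qm}\sigma Q\sqrt m$. Thus
$$Y_{t+1}-Y_t\ge\frac{\sqrt\beta}{2\sigma}\|(z_{t+1}-z_t)_{J_j}\|\quad\text{for every }j.\tag{25}$$

If $0$ is regular, $\theta$ can be chosen so that $x_{t+1}$ is regular. Indeed, $\langle a,x_{t+1}-\hat x\rangle$ is piecewise affine in $\theta$. On a piece where $x_{t+1}\ne0$, its slope is nonzero by (24). On a piece where $x_{t+1}=0$, its value is nonzero. Only finitely many $\theta$ are excluded, so we can push forever.

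**Step 2: the signal.** Suppose that the method converges to $\hat x$ for all signals and corruptions allowed in (b). Put $\Delta=\lambda\sqrt{\beta B}/(8\sigma)$.

Start with $\hat x=\lambda1_{J_1}$, for which $0$ is regular, and push. By convergence, at some time $t$ all entries of $z_t$ on $J_1$ exceed $\lambda$. Then $Y_t\ge\Delta$ by (25).

Suppose we have a signal on $j<L$ blocks and a run up to time $t$, with strict gaps at every step, such that $0$ and $x_t$ are regular and $Y_t\ge j\Delta$. Choose signs $\varsigma_l$ for $l\in J_{j+1}$ with $\varsigma_lz_t(l)\le0$. Give the signal the entries $\epsilon\varsigma_l$ on this block, and keep the corruptions already used.

For small $\epsilon>0$, the strict gaps ensure that the first $t$ accepted sets are unchanged, so the run depends continuously on $\epsilon$. Choose $\epsilon\le\lambda$ so small that the gaps and regularity persist, $Y_t\ge(j-1)\Delta$, and $\varsigma_lz_t(l)\le\lambda/2$ on $J_{j+1}$.

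Now resume pushing. By convergence, at some later time $t'$ we have $\varsigma_lz_{t'}(l)>\lambda$ on all of $J_{j+1}$. This block has moved by at least $\lambda\sqrt B/2$. So (25) gives $Y_{t'}\ge(j+1)\Delta$, which completes the induction.

**Step 3: the contradiction.** After $L$ rounds, the signal lies in $\Sigma(s,L)$ and $Y_t\ge L\Delta$. Further pushes preserve this inequality. By convergence, $\|z_t\|_\infty\le\lambda+\|x_t\|_\infty\le3\lambda$ for large $t$. Since $L\sqrt B\ge\sqrt{sL/2}$, (23) gives
$$3\lambda\ge c\sqrt{\log(en/m)/n}\;L\Delta\ge c\lambda\sqrt{\beta sL\log(en/m)/m}.$$
This is impossible if the constant in the hypothesis of (b) is small enough. ∎
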